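\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\vertiii}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
  \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bth}{\boldsymbol{\theta}}

\begin{document}

\title{\textbf{Echo state networks of optimal size are universal}}
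\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Echo state networks are known to approximate uniformly every discrete-time fading memory filter with uniformly bounded inputs. We determine how large they have to be. For filters with $n$-dimensional inputs that are Lipschitz with respect to a weighting sequence $w$, the worst-case error with $N$ neurons is at least $\max\{w_{2N},cN^{-1/(n-1)}\}$ for every continuous activation function. It is at most $w_{\lfloor N/c'\rfloor}+c'N^{-1/(n-1)}$ for a generic squashing function, and for an explicit analytic one. The power term is absent when $n=1$. For every Lipschitz non-affine activation, including the hyperbolic tangent and the ReLU, the same bounds hold for the number of populations, that is, of groups of neurons that share one incoming and one outgoing scalar signal. The approximants have linear readouts and the echo state and fading memory properties.
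\end{abstract}

\section{Introduction}

A family of models is {\bfi universal} if it is dense in a large class of targets. The classical static examples are the feedforward neural networks \cite{cybenko,leshno}. For input/output systems on infinite time intervals, the usual targets are the {\bfi fading memory filters} of Boyd and Chua \cite{boyd}. Once density is known, the next question is how large a model must be in order to reach a given accuracy.

We study this question for {\bfi echo state networks (ESNs)} \cite{jaeger}, the systems
\begin{equation}
\label{esn}
\bx_t=\sigma(A\bx_{t-1}+C\bz_t+\boldsymbol{\zeta}),\qquad \by_t=W\bx_t,
\end{equation}
with inputs $\bz_t\in\R^n$, outputs $\by_t\in\R^d$, and states $\bx_t\in\R^N$. The activation $\sigma:\R\to\R$ acts on each of the $N$ {\bfi neurons} separately. Grigoryeva and Ortega \cite[Theorem 4.1]{GO} proved that ESNs with a continuous squashing activation approximate uniformly all fading memory filters with uniformly bounded inputs. Gonon and Ortega \cite{GoO} showed that, if $\sigma$ is bounded, Lipschitz, and non-constant, the approximants can be given the echo state and fading memory properties. Neither theorem bounds $N$. Error bounds for ESNs built from random weights were obtained under regularity assumptions on the target in \cite{GGO,LY}. Pan, Hutter, and B\"olcskei \cite{PHB} determined the order of the number of \emph{bits} needed to describe Lipschitz fading memory systems, which is at least exponential in the length of the memory, and attained it with recurrent networks whose state map is a deep ReLU network.

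In the static case, the smallest possible number of neurons was studied by Maiorov and Pinkus \cite{MP}. They constructed an analytic sigmoid for which one hidden layer is as efficient as arbitrary ridge functions, and for which two hidden layers of fixed size are universal, by Kolmogorov's superposition theorem \cite{kolmogorov}. See \cite{yarotsky,fan} for later networks of fixed size, and \cite{huang} for a reservoir architecture inspired by that theorem. These results do not settle the question for \eqref{esn}. An ESN has a single nonlinear layer between $\bz_t$ and $\by_t$, so a deeper network placed inside it answers too late.

Our main result is a universality theorem with a size bound of optimal order. Suppose that a filter can be approximated within $\epsilon$ by a polynomial in its last $T$ inputs that has degree $k$ in the \emph{present} input and arbitrary degree in the others. We show that, for fixed $n$, it is approximated within $\epsilon$ by an ESN of size
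\[
O\bigl(T+d\,k^{n-1}\bigr)
\]
that has the echo state and fading memory properties. Thus {\it memory has a linear cost, which is added to the cost of the present input and does not multiply it}. For a generic squashing function, size means the number of neurons. For an arbitrary Lipschitz non-affine activation, it means the number of {\bfi populations}, which are groups of neurons that receive one scalar signal and emit one scalar signal. Matching lower bounds hold for all continuous activations. For example, Lipschitz filters with scalar inputs and exponentially fading memory need size $\Theta(\log(1/\epsilon))$, whereas the construction of \cite{GoO} needs more than any power of $1/\epsilon$, whatever the activation (Remark \ref{rem:shallow}).

As in \cite{GO}, the proof has an external and an internal step. The intermediate systems are here networks in which every unit has its own activation. The material is arranged as follows.
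\begin{itemize}
\item Section \ref{sec:prelim} fixes the notation, defines populations and the activations for which neurons can be counted, and states the lemmas on superpositions used in the external step. Their proofs are in the appendices.
\item Section \ref{sec:internal} contains the internal step, which replaces each unit by a population.
\item Section \ref{sec:main} proves the universality theorem and the optimality of its size bound.
\end{itemize}

\section{Filters, populations, and superpositions}
\label{sec:prelim}

\subsection{Notation}

\paragraph{Vectors and sequences.}
We write $\|\cdot\|$ for the Euclidean norm, $I_n$ for the closed unit ball of $\R^n$, and $\mathbb{M}_{p,q}$ for the real $p\times q$ matrices. With $\mathbb{Z}_-=\{\ldots,-1,0\}$, the inputs range over $K:=I_n^{\mathbb{Z}_-}$, which is compact in the product topology. A {\bfi weighting sequence} is a non-increasing sequence $(w_t)_{t\ge0}$ in $(0,1]$ that tends to zero, and $\|\bz\|_w:=\sup_{t\le0}w_{-t}\|\bz_t\|$.

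\paragraph{Filters.}
All filters $U:K\to(\R^d)^{\mathbb{Z}_-}$ are causal and time-invariant, so that $U(\bz)_t=H_U(\ldots,\bz_{t-1},\bz_t)$ for a functional $H_U:K\to\R^d$. We put $\vertiii{U}_\infty:=\sup_{\bz,t}\|U(\bz)_t\|$. The {\bfi fading memory property (FMP)} is the continuity of $H_U$ in the product topology \cite[Section 2.3]{GO}. We denote by $\mathcal{L}_w$ the class of filters such that
\[
\|H_U(\bz)-H_U(\bz')\|\le\|\bz-\bz'\|_w\quad\text{for all }\bz,\bz'\in K.
\]
A state-space system has the {\bfi echo state property (ESP)} if it has exactly one bounded solution on $\mathbb{Z}_-$ for each $\bz\in K$. When $\sigma$ is bounded, all solutions of \eqref{esn} are bounded.

For $T,k\ge1$, let $\mathcal{Q}_{T,k}$ be the space of $\R^d$-valued polynomials in $\bz_0,\ldots,\bz_{-T+1}$ whose degree in $\bz_0$ is at most $k$. The degree in the remaining variables is unrestricted. Set
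\[
e_{T,k}(U):=\inf_{H\in\mathcal{Q}_{T,k}}\ \sup_{\bz\in K}\|H_U(\bz)-H(\bz)\|.
\]

\begin{lemma}
\label{lem:eTk}
If $U$ has the FMP, then $e_{T,k}(U)\to0$ as $T,k\to\infty$. If $U\in\mathcal{L}_w$, then $e_{T,k}(U)\le w_T+c_1/k$, where $c_1$ depends only on $n$ and $d$.
\end{lemma}

\subsection{Populations and activation functions}

\paragraph{Unit networks.}
A {\bfi wiring} of size $P$ is a triple $(B,\Gamma,V)\in\mathbb{M}_{P,P}\times\mathbb{M}_{P,n}\times\mathbb{M}_{d,P}$. Together with continuous {\bfi responses} $g_1,\ldots,g_P:\R\to\R$, it defines the {\bfi unit network}
\begin{equation}
\label{unit}
u^j_t=g_j\bigl((B\bu_{t-1}+\Gamma\bz_t)_j\bigr),\quad j=1,\ldots,P,\qquad \by_t=V\bu_t.
\end{equation}

\begin{definition}
The ESN \eqref{esn} has $P$ {\bfi populations}, with wiring $(B,\Gamma,V)$, if there are a map $j:\{1,\ldots,N\}\to\{1,\ldots,P\}$ and real numbers $\alpha_i,\beta_i$ such that, for all indices,
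\[
A_{ii'}=\beta_i\,B_{j(i)j(i')}\,\alpha_{i'},\qquad C_{ip}=\beta_i\,\Gamma_{j(i)p},\qquad W_{qi}=V_{qj(i)}\,\alpha_i .
\]
\end{definition}

Such an ESN is equivalent to the unit network with responses $g_j(s)=\sum_{j(i)=j}\alpha_i\sigma(\beta_is+\zeta_i)$. Indeed, for continuous $\sigma$ the formulas
\begin{equation}
\label{equiv}
u^j_t=\sum_{j(i)=j}\alpha_ix^i_t,\qquad x^i_t=\sigma\bigl(\beta_i(B\bu_{t-1}+\Gamma\bz_t)_{j(i)}+\zeta_i\bigr)
\end{equation}
define mutually inverse maps between the bounded solutions of the two systems, and they preserve the outputs. Every ESN with $N$ neurons has $N$ populations with one neuron each. A lower bound on the number of populations is therefore also a lower bound on the number of neurons.

\paragraph{Expressive activations.}
A {\bfi squashing function} is a non-decreasing function with limits $\pm1$ at $\pm\infty$. Let $\Sigma_\kappa(\sigma)$ be the set of functions $s\mapsto\sum_{i=1}^\kappa\alpha_i\sigma(\beta_is+\zeta_i)$. If $\sigma$ is continuous and not a polynomial, then $\Sigma(\sigma):=\bigcup_\kappa\Sigma_\kappa(\sigma)$ is dense in the continuous functions on each compact interval \cite{leshno}.

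For $\kappa\ge2$, we call $\sigma$ {\bfi $\kappa$-expressive} if $\Sigma_\kappa(\sigma)$ is already dense in the continuous functions on $[-1,1]$, and hence, by rescaling, on each compact interval. Sigmoids with this property were first constructed in \cite{MP}. The next proposition gives one in closed form and shows that the property is generic.

\begin{proposition}
\label{prop:expressive}
\begin{description}
\item[(i)] Let $\zeta_{\rm R}$ be the Riemann zeta function. For a suitable $c>0$,
\[
\sigma_*(s):=c\int_0^s\frac{|\zeta_{\rm R}(3/4+\mathrm{i}\tau)|^2}{1+\tau^2}\,d\tau
\]
is an odd, real analytic, strictly increasing, Lipschitz, and $3$-expressive squashing function.
\item[(ii)] In the complete metric space of $1$-Lipschitz squashing functions with the uniform distance, the $3$-expressive ones contain a dense $G_\delta$ set.
\end{description}
\end{proposition}

\subsection{Superpositions}

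The external step rests on four static lemmas. In all of them $m\ge1$ and $X:=[-1,1]^m$. The first is a general position form of a standard fact on ridge polynomials \cite{pinkus}.

\begin{lemma}
\label{lem:ridge}
Let $R\ge D:=d\binom{k+n-1}{n-1}$. There are $\bth_1,\ldots,\bth_R\in I_n$ and $\be_1,\ldots,\be_R\in\R^d$ such that any $D$ of the spaces
\[
\mathcal{R}_i:=\{\bz\mapsto\pi(\langle\bth_i,\bz\rangle)\,\be_i\mid \pi\text{ a real polynomial of degree at most }k\}
\]
span the space $\mathcal{P}_k$ of polynomial maps $\R^n\to\R^d$ of degree at most $k$.
\end{lemma}

The second lemma is the reason why the two costs add. With $m$ spare subspaces, a map of $m$ variables splits into components that each depend on only three numbers. The idea is related to Sternfeld's superpositions through dendrites \cite{sternfeld}.

\begin{lemma}
\label{lem:split}
Let $R>m$, and let $E_1,\ldots,E_R$ be subspaces of a finite-dimensional normed space $E$, any $R-m$ of which span $E$. For every continuous $f:X\to E$ and $\eta>0$ there are continuous maps $a_i:X\to\R^3$ and $F_i:\R^3\to E_i$ such that $\sum_{i=1}^RF_i\circ a_i$ is uniformly within $\eta$ of $f$.
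\end{lemma}

The third lemma computes all these numbers at once. Its proof is Kolmogorov's iteration \cite{kolmogorov}, with inner functions in the manner of Sprecher and Kahane \cite{sprecher,kahane}. We combine it with a theorem of Kashin \cite{kashin}, which controls a few corrupted coordinates as in $\ell^1$ decoding \cite{candes}.

\begin{lemma}
\label{lem:kst}
Let $\lambda\in(0,1)$ be transcendental and let $D\ge1$. There are vectors $\bb_1,\ldots,\bb_R\in\R^D$, with $R\le c_0(m+D)$ and $c_0$ an absolute constant, that have the following property. Every continuous $a:X\to\R^D$ is a uniform limit of maps
\[
\bxi\longmapsto\sum_{q=1}^RG_q(\psi_q(\bxi))\,\bb_q,\qquad\psi_q(\bxi):=\sum_{p=1}^m\lambda^{p-1}\varphi_q(\xi_p),
\]
with continuous $\varphi_q,G_q:\R\to\R$.
\end{lemma}

The last lemma removes the delay. It provides a two-layer superposition of fixed size in which one variable enters only the second layer.

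\begin{lemma}
\label{lem:late}
Every continuous $h:[-M,M]^\ell\times[-1,1]\to\R$ is a uniform limit of functions
\begin{equation}
\label{late}
(\bv,s)\longmapsto\sum_{r\in\{0,1\}^\ell}\ \sum_{S\subset\{1,\ldots,\ell\}}(-1)^{\ell-|S|}\,G\Bigl(s+\sum_{p=1}^\ell L_{p,r_p}(v_p)+\sum_{p\in S}\rho_{r_p}(v_p)\Bigr),
\end{equation}
with continuous $G,L_{p,0},L_{p,1},\rho_0,\rho_1:\R\to\R$.
\end{lemma}

\section{Internal approximation of unit networks}
\label{sec:internal}

We call the unit network \eqref{unit} {\bfi triangular} if $B$ is lower triangular, $0\le B_{jj}\le1/4$ for all $j$, and $g_j$ is the identity whenever $B_{jj}\ne0$. Such networks can be approximated by ESNs without any change in the wiring.

\begin{theorem}
\label{thm:internal}
A triangular unit network of size $P$ has the ESP, and its filter $U_0$ has the FMP. Let $\eta>0$.
\begin{description}
\item[(i)] If $\sigma$ is Lipschitz and not affine, there is an ESN with activation $\sigma$ and the same wiring that has the ESP and the FMP and satisfies $\vertiii{U_0-U_{\rm ESN}}_\infty<\eta$.
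\item[(ii)] If $\sigma$ is also $\kappa$-expressive, this ESN can be chosen with at most $\kappa P$ neurons.
\item[(iii)] If $\sigma$ is any continuous squashing function, there is an ESN with activation $\sigma$ and the same wiring that has a solution for each input, and all its solutions satisfy $\sup_t\|U_0(\bz)_t-W\bx_t\|\le\eta$.
\end{description}
\end{theorem}

\noindent\textbf{Proof of the theorem.} We prove the ESP and the FMP under the weaker assumption that $g_j$ is $2$-Lipschitz whenever $B_{jj}\neq0$. The claim, by induction on $j$, is that the first $j$ equations have a unique bounded solution, and that $u^j_t=H_j(\ldots,\bz_{t-1},\bz_t)$ with $H_j$ continuous on $K$. The $j$th equation reads
\begin{equation}
\label{scalar}
u^j_t=g_j(\mu u^j_{t-1}+f_t),\qquad\mu:=B_{jj},
\end{equation}
where $f_t$ is a linear function of $\bz_t$ and $u^1_{t-1},\ldots,u^{j-1}_{t-1}$. By the induction hypothesis, $f_t=F(\ldots,\bz_{t-1},\bz_t)$ with $F$ continuous on $K$. If $\mu=0$, the claim follows. Otherwise, the map that sends $H$ to $\bz\mapsto g_j(\mu H(\ldots,\bz_{-2},\bz_{-1})+F(\bz))$ is a contraction of ratio $1/2$ on the continuous functions on $K$. Its fixed point $H_j$ gives a bounded solution. The uniform distance between two bounded solutions of \eqref{scalar} is at most half of itself, so they coincide.

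Next we choose sequences $g^\nu_j\in\Sigma(\sigma)$, $\nu\ge1$. If $B_{jj}=0$, let $g_j^\nu\to g_j$ locally uniformly, with $g_j^\nu\in\Sigma_\kappa(\sigma)$ in case (ii). This is possible because $\sigma$ is not a polynomial in any of the three cases.

Suppose that $B_{jj}\ne0$. In cases (i) and (ii), the Lipschitz constant of $\sigma$ equals the essential supremum of $|\sigma'|$. Pick a point of differentiability $s_0$ at which $|\sigma'|$ is at least half of that constant, and put
\[
g^\nu_j(s):=\nu\,\frac{\sigma(s_0+s/\nu)-\sigma(s_0)}{\sigma'(s_0)}.
\]
These functions lie in $\Sigma_2(\sigma)$, are $2$-Lipschitz, and tend to the identity locally uniformly. In case (iii), take $M>\sup_K|H_j|$ and put $g_j^\nu(s):=(M/\nu)\sum_{i=1}^\nu\sigma(\beta_\nu(s-s_i))$, where the $s_i$ are the midpoints of $\nu$ equal subintervals of $[-M,M]$ and $\beta_\nu=\nu^2$. These functions tend to $\max\{-M,\min\{s,M\}\}$ uniformly on $\R$.

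By \eqref{equiv}, the unit network with responses $g^\nu_j$ is equivalent to an ESN with the given wiring, which has at most $\kappa P$ neurons in case (ii). In cases (i) and (ii) it has the ESP and the FMP by the first paragraph. In case (iii) it has solutions by \cite[Corollary 3.2]{GO}, according to which an ESN with a continuous squashing function has a solution for each input in $K$.

Let $\Delta^\nu_j$ be the supremum of $|u^{\nu,j}_t-u^j_t|$ over all inputs, times, and bounded solutions $\bu^\nu$ of the new network. It is finite. We show by induction on $j$ that $\Delta_j^\nu\to0$. By the induction hypothesis, the signals $f^\nu_t$ in \eqref{scalar} tend uniformly to the bounded signal $f_t$. This settles the case $\mu=0$. If $\mu\ne0$, then $u^j_t=\mu u^j_{t-1}+f_t$, and both choices of $g^\nu_j$ give
\[
|u^{\nu,j}_t-u^j_t|\le2\mu\,|u^{\nu,j}_{t-1}-u^j_{t-1}|+2|f^\nu_t-f_t|+o(1)
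\]
uniformly. Hence $\Delta^\nu_j\le\Delta_j^\nu/2+o(1)$. Since $V$ is fixed, any large $\nu$ proves the theorem. \quad$\blacksquare$

\section{Echo state networks as universal approximants of optimal size}
\label{sec:main}

By Lemma \ref{lem:eTk}, every fading memory filter satisfies the hypothesis of the next theorem for some $T$ and $k$. Part (i) therefore contains \cite[Theorem 2.1]{GoO}, and part (iii) contains \cite[Theorem 4.1]{GO} for inputs in the closed ball.

\begin{theorem}
\label{thm:main}
There is an absolute constant $c_2$ such that, for all $n,d,T,k\ge1$, there is a wiring of size
\begin{equation}
\label{size}
P\le c_2\,16^n\left(nT+d\binom{k+n-1}{n-1}\right)
\end{equation}
with the following property. Let $U:K\to(\R^d)^{\mathbb{Z}_-}$ be a fading memory filter and let $\epsilon>e_{T,k}(U)$.
\begin{description}
\item[(i)] For every Lipschitz non-affine $\sigma$ there is an ESN with activation $\sigma$ and this wiring, hence with $P$ populations, that has the ESP and the FMP and satisfies
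\[
\vertiii{U-U_{\rm ESN}}_\infty<\epsilon.
\]
\item[(ii)] If $\sigma$ is also $\kappa$-expressive, this ESN can be chosen with $N\le\kappa P$ neurons. In particular, $3P$ neurons suffice for $\sigma_*$ and for a generic $1$-Lipschitz squashing function.
\item[(iii)] For every continuous squashing function $\sigma$ there is an ESN with activation $\sigma$ and this wiring that has a solution for each input, and such that the supremum of $\|U(\bz)_t-W\bx_t\|$ over all inputs, solutions, and times is less than $\epsilon$.
\end{description}
\end{theorem}

\begin{remark}
\normalfont
The wiring depends neither on the filter nor on $\sigma$. Only the three numbers $\alpha_i,\beta_i,\zeta_i$ of each neuron, and the sizes of the populations, are adapted to them. For $n=1$ the bound \eqref{size} does not involve $k$. Thus, in case (ii), $O(T+d)$ neurons approximate every continuous filter with scalar inputs and memory $T$ to \emph{every} accuracy.
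\end{remark}

\begin{remark}
\normalfont
Expressiveness is necessary for (ii). Take $n=d=T=1$ and freeze the past inputs. The output of an ESN with $N$ neurons is then an element of $\Sigma_N(\sigma)$, so a bound on $N$ forces $\sigma$ to be expressive. The ReLU is not expressive, since the elements of $\Sigma_\kappa$ have at most $\kappa+1$ affine pieces. Nor is the hyperbolic tangent: after clearing denominators, a nonzero element of $\Sigma_\kappa(\tanh)$ is a real exponential sum with at most $2^\kappa$ terms, and so has fewer than $2^\kappa$ zeros. For these activations we bound populations and not neurons. We also give no bound on the magnitude or the precision of the weights, which remain subject to the entropy bounds of \cite{PHB}.
\end{remark}

\noindent\textbf{Proof of the theorem.} By Theorem \ref{thm:internal}, it suffices to approximate $U$ within less than $\epsilon$ by a triangular unit network whose wiring satisfies \eqref{size} and depends only on $n,d,T,k$. Put
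\[
m:=nT,\qquad D:=d\binom{k+n-1}{n-1},\qquad R:=m+D,\qquad\ell:=2n+3,
\]
and write $\bxi_t:=(\bz_t,\bz_{t-1},\ldots,\bz_{t-T+1})\in X$. Fix a transcendental $\lambda\in(0,1/4)$. Take $\bth_i,\be_i$, $i\le R$, from Lemma \ref{lem:ridge}. Take $\bb_1,\ldots,\bb_{R'}\in\R^{3R}$ from Lemma \ref{lem:kst}, so that $R'\le c_0(m+3R)\le4c_0R$.

\medskip
\noindent\emph{Step 1: splitting the functional.} Choose $H^{(0)}\in\mathcal{Q}_{T,k}$ with $\sup_K\|H_U-H^{(0)}\|<\epsilon$, and regard it as a polynomial in $\bxi_{-3}$, $(\bz_{-1},\bz_{-2})$, and $\bz_0$. Let $\mathcal{V}$ be the space of real polynomials in $(\bz_{-1},\bz_{-2})$ of degree at most $\deg H^{(0)}$. Set $E:=\mathcal{V}\otimes\mathcal{P}_k$, with the supremum norm on $I_n^3$, and $E_i:=\mathcal{V}\otimes\mathcal{R}_i$. Any $R-m=D$ of the $E_i$ span $E$. Fixing the value of $\bxi_{-3}$ in $H^{(0)}$ defines a continuous map $X\to E$, to which we apply Lemma \ref{lem:split}. After expanding each $F_i$ in a basis of $E_i$, we obtain continuous maps $a_i:X\to\R^3$ and $h_i:\R^{\ell+1}\to\R$ such that
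\begin{equation}
\label{H1}
H^{(1)}(\bz):=\sum_{i=1}^Rh_i\bigl(a_i(\bxi_{-3}),\bz_{-1},\bz_{-2},\langle\bth_i,\bz_0\rangle\bigr)\,\be_i
\end{equation}
satisfies $\sup_K\|H_U-H^{(1)}\|<\epsilon$.

\medskip
\noindent\emph{Step 2: reduction to functions of one variable.} The $h_i$ are uniformly continuous on compact sets. The last inequality therefore survives a small uniform change of $a:=(a_1,\ldots,a_R)$, and by Lemma \ref{lem:kst} we may assume that
\begin{equation}
\label{aform}
a=\sum_{q=1}^{R'}(G_q\circ\psi_q)\,\bb_q.
\end{equation}
Let $M\ge1$ bound the entries of $a$. By Lemma \ref{lem:late} we may then also assume that each $h_i$ has the form \eqref{late}, with functions $G^i$, $L^i_{p,r}$, and $\rho^i_r$.

Put $\mu:=\lambda^n$ and $\Phi_q(z^1,\ldots,z^n):=\sum_{p=1}^n\lambda^{p-1}\varphi_q(z^p)$. Then $\psi_q(\bxi_t)=\sum_{\tau=0}^{T-1}\mu^\tau\Phi_q(\bz_{t-\tau})$, and hence
\begin{equation}
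\label{recursion}
\psi_q(\bxi_t)=\mu\,\psi_q(\bxi_{t-1})+\Phi_q(\bz_t)-\mu^T\Phi_q(\bz_{t-T}).
\end{equation}
This is the recursive form of a moving sum, familiar from digital filtering \cite{hogenauer}. It lets us maintain each $\psi_q$ with a number of units that is independent of $T$.

\medskip
\noindent\emph{Step 3: the network.} We list the units in order, with the values that they hold at time $t$. Recall that a unit can receive any linear function of $(\bu_{t-1},\bz_t)$.
\begin{enumerate}
\item A delay line of $nT$ units with identity responses holds $\bxi_t$. All later units can thus receive the entries of $\bz_t,\bz_{t-1},\ldots,\bz_{t-T}$ at time $t$.
\item For each $q\le R'$, $2n$ units with response $\varphi_q$ hold $\varphi_q(z^p_t)$ and $\varphi_q(z^p_{t-T})$, for $p\le n$.
\item For each $q\le R'$, one unit with identity response, fed by itself and by group 2, obeys
\begin{equation}
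\label{acc}
s^q_t=\mu s^q_{t-1}+\Phi_q(\bz_{t-1})-\mu^T\Phi_q(\bz_{t-1-T}).
\end{equation}
By \eqref{recursion}, the unique bounded solution is $s^q_t=\psi_q(\bxi_{t-1})$.
\item For each $q\le R'$, one unit with response $G_q$ receives the right-hand side of \eqref{acc}. It holds $G_q(\psi_q(\bxi_{t-1}))$.
\item By \eqref{aform}, the vector $\bv^i_t:=(a_i(\bxi_{t-2}),\bz_t,\bz_{t-1})\in[-M,M]^\ell$ is a linear function of $\bz_t$ and of the values of groups 1 and 4 at time $t-1$. For each $i\le R$, $4\ell$ units hold $L^i_{p,r}(v^i_{t,p})$ and $\rho^i_r(v^i_{t,p})$, for $p\le\ell$ and $r\in\{0,1\}$.
\item For each $i\le R$, there is one unit for each of the $4^\ell$ terms of \eqref{late}. Its response is $(-1)^{\ell-|S|}G^i$. It receives $\langle\bth_i,\bz_t\rangle$ plus the corresponding sum of values of group 5 at time $t-1$. The values of these $4^\ell$ units add up to $h_i(\bv^i_{t-1},\langle\bth_i,\bz_t\rangle)$.
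\end{enumerate}
The readout multiplies the last sum by $\be_i$ and adds over $i$. Since $\bv^i_{t-1}=(a_i(\bxi_{t-3}),\bz_{t-1},\bz_{t-2})$, the output is $H^{(1)}(\ldots,\bz_{t-1},\bz_t)$ by \eqref{H1}.

Each unit is fed only by the input and by earlier units, apart from the loops of weight $\mu<1/4$ in group 3. The network is therefore triangular. Its wiring involves only $\lambda$, $\bb_q$, $\bth_i$, and $\be_i$, which were fixed in terms of $n,d,T,k$. Its size is
\[
P=nT+(2n+2)R'+(4\ell+4^\ell)R\le\bigl(1+8c_0(n+1)+4\ell+4^\ell\bigr)R\le c_2\,16^nR.\quad\blacksquare
\]

We now show that \eqref{size} has the optimal order for fixed $n$ and $d$. To include networks without the ESP, define the error of an ESN with respect to $U$ as the supremum of $\|U(\bz)_t-W\bx_t\|$ over all inputs, bounded solutions, and times. The error is infinite if some input has no bounded solution. Let
\[
\mathcal{E}^{\rm pop}_\sigma(P):=\sup_{U\in\mathcal{L}_w}\inf\{\text{error of an ESN with activation $\sigma$ and at most $P$ populations}\},
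\]
and define $\mathcal{E}^{\rm neu}_\sigma(P)$ in the same way with at most $P$ neurons. Put $\delta_n(P):=P^{-1/(n-1)}$ for $n\ge2$, and $\delta_1(P):=0$.

\begin{theorem}
\label{thm:sharp}
There are constants $c,c'>0$, depending only on $n$ and $d$, such that the following holds for every weighting sequence $w$.
\begin{description}
\item[(i)] For every continuous $\sigma$ and every $P\ge1$,
\[
\mathcal{E}^{\rm neu}_\sigma(P)\ge\mathcal{E}^{\rm pop}_\sigma(P)\ge\max\{w_{2P},\,c\,\delta_n(P)\}.
\]
\item[(ii)] For every Lipschitz non-affine $\sigma$ and every $P\ge c'$,
\[
\mathcal{E}^{\rm pop}_\sigma(P)\le w_{\lfloor P/c'\rfloor}+c'\delta_n(P).
\]
If $\sigma$ is also $\kappa$-expressive, the same quantity bounds $\mathcal{E}^{\rm neu}_\sigma(\kappa P)$. Both upper bounds remain valid if only ESNs with the ESP and the FMP are allowed.
\end{description}
\end{theorem}

The proof uses the following lower bound for ridge functions, which goes back to \cite{GMMR}. We take it from \cite[Theorem 1.1]{GSSV}, with smoothness one and both norms uniform.
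\begin{quote}
(R) For each $p\ge2$ there is $c(p)>0$ such that, for each $P\ge1$, some $1$-Lipschitz function on $I_p$ is at uniform distance at least $c(p)P^{-1/(p-1)}$ from all sums $\sum_{j=1}^Pf_j(\langle\bth_j,\cdot\rangle)$ with $\bth_j\in\R^p$ and continuous $f_j:\R\to\R$.
\end{quote}

\noindent\textbf{Proof of the theorem. (i)} By considering the first output component, we may assume that $d=1$. An ESN with finite error has a bounded solution for the zero input. For an input that vanishes before some time, we always use the bounded solution that agrees with this one before that time and is then continued by \eqref{esn}.

Let $n\ge2$. By \eqref{unit} and \eqref{equiv}, the output for $(\ldots,\mathbf{0},\mathbf{0},\bz_0)$ is a sum of $P$ continuous ridge functions of $\bz_0$. Apply (R), and call $f$ the function that it provides. The filter with functional $w_0f(\bz_0)$ belongs to $\mathcal{L}_w$, so $\mathcal{E}^{\rm pop}_\sigma(P)\ge w_0c(n)\delta_n(P)$. This is the asserted bound under the normalization $w_0=1$, which we adopt for the power term in (i). For any other value of $w_0$, that term is multiplied by $w_0$.

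For the bound $w_{2P}$ we use the Borsuk--Ulam theorem, as in the theory of nonlinear widths \cite{DHM}. Fix a unit vector $\be\in\R^n$ and distinct words $\omega^1,\ldots,\omega^{P+1}\in\{-1,1\}^P$. For $\bxi\in[-1,1]^{P+1}$ and $i\le P+1$, let
\[
\bz(\bxi,i):=(\ldots,\mathbf{0},\ \xi_1\be,\ldots,\xi_{P+1}\be,\ \omega^i_1\be,\ldots,\omega^i_P\be),\qquad H(\bz(\bxi,i)):=w_{2P}\,\xi_i.
\]
The entries of $\bxi$ occupy the times $-2P,\ldots,-P$. Two such inputs with the same $i$ are at $\|\cdot\|_w$-distance at least $w_{2P}\max_p|\xi_p-\xi_p'|$. Two with different $i$ are at distance at least $2w_{2P}$. Hence $H$ is $1$-Lipschitz on this set, and McShane's theorem extends it to the functional of a filter in $\mathcal{L}_w$.

For an ESN with $P$ populations, the vector $\bu_{-P}\in\R^P$ depends continuously on $\bxi$ and does not depend on $i$. By the Borsuk--Ulam theorem, it takes the same value at two points $\pm\bxi$ of the boundary of $[-1,1]^{P+1}$. Choose $i$ with $|\xi_i|=1$. By \eqref{unit}, the outputs at time zero for $\bz(\bxi,i)$ and $\bz(-\bxi,i)$ agree, while the targets differ by $2w_{2P}$. The error is thus at least $w_{2P}$.

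\medskip
\noindent\textbf{(ii)} The right-hand side of \eqref{size} is at most $c_3(T+k^{n-1})$, with $c_3$ depending on $n$ and $d$. For $P\ge2c_3$, take $T=\lfloor P/(2c_3)\rfloor$. If $n\ge2$, take $k=\lfloor(P/(2c_3))^{1/(n-1)}\rfloor$, and if $n=1$, let $k\to\infty$. Theorem \ref{thm:main} and Lemma \ref{lem:eTk} bound both errors by $w_T+c_1/k$, which gives the claim for a large enough $c'$. \quad$\blacksquare$

\medskip
Solving these inequalities for $P$ gives the following orders as $\epsilon\to0$.

\begin{corollary}
Let $\sigma$ be Lipschitz and not affine. The least number of populations with which all of $\mathcal{L}_w$ can be approximated within $\epsilon$ is
\[
\begin{array}{ll}
\Theta(\log(1/\epsilon))&\text{if }w_t=\gamma^t,\ 0<\gamma<1,\text{ and }n=1,\\[2pt]
\Theta(\epsilon^{-(n-1)})&\text{if }w_t=\gamma^t,\ 0<\gamma<1,\text{ and }n\ge2,\\[2pt]
\Theta(\epsilon^{-\max\{1/\gamma,\,n-1\}})&\text{if }w_t=(1+t)^{-\gamma},\ \gamma>0.
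\end{array}
\]
If $\sigma$ is also expressive, these are the orders of the least number of neurons. No continuous activation achieves a smaller order.
\end{corollary}

\begin{remark}
\label{rem:shallow}
\normalfont
The construction in \cite{GoO} approximates $H_U$ by one hidden layer applied to a window of inputs, that is, by a sum of ridge functions of the window. Fix $T\ge2$ and apply (R) with $p=nT$. Extend the resulting function $f$ to a $1$-Lipschitz function on $\R^{nT}$. The functional $w_{T-1}T^{-1/2}f(\bxi_0)$ defines a filter in $\mathcal{L}_w$. Restricting to the inputs that vanish before time $-T+1$, we see that sums of $P$ ridge functions of a window of any length have worst-case error at least $w_{T-1}T^{-1/2}c(nT)P^{-1/(nT-1)}$. As $T$ is arbitrary, that construction needs more than any power of $1/\epsilon$ hidden neurons, and as many distinct directions, for every $w$ and every continuous activation.
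\end{remark}

\section{Appendices}

\subsection{Proof of Lemma \ref{lem:eTk}}

The first claim is the Stone--Weierstrass theorem on $K$. Let $U\in\mathcal{L}_w$. Setting $\bz_t=\mathbf{0}$ for $t\le-T$ changes $H_U$ by at most $w_T$. It leaves a continuous function $F(\mathbf{p},\bz_0)$, with $\mathbf{p}\in I_n^{T-1}$, that is $1$-Lipschitz in $\bz_0$. By Jackson's theorem on the ball (see \cite[Proposition 2.5]{GSSV}), applied to each component, $F(\mathbf{p},\cdot)$ is uniformly within $c_1/k$ of some $\pi_{\mathbf{p}}\in\mathcal{P}_k$. Given $\eta>0$, take a finite partition of unity $(\chi_i)$ on $I_n^{T-1}$ with small supports, and a point $\mathbf{p}_i$ in each support. Then $\sum_i\chi_i(\mathbf{p})\pi_{\mathbf{p}_i}(\bz_0)$ is within $c_1/k+\eta$ of $F$. It remains to approximate the $\chi_i$ by polynomials and to let $\eta\to0$. \quad$\blacksquare$

\subsection{Proof of Proposition \ref{prop:expressive}}

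Let $\mathcal{G}$ be the countable set of polynomials $g$ with rational coefficients and $g'>0$ on $[-1,1]$. Differences of elements of $\mathcal{G}$ are dense in the continuous functions on $[-1,1]$, and the constants lie in $\Sigma_1(\sigma)$. A squashing function $\sigma$ is therefore $3$-expressive as soon as
\begin{equation}
\label{criterion}
\inf_{\alpha,\tau,\gamma\in\R}\ \sup_{|s|\le1}|\alpha\sigma(s+\tau)+\gamma-g(s)|=0\quad\text{for all }g\in\mathcal{G}.
\end{equation}

\noindent\textbf{(i)} The integrand is $\zeta_{\rm R}(3/4+\mathrm{i}\tau)\zeta_{\rm R}(3/4-\mathrm{i}\tau)/(1+\tau^2)$. It is even, analytic, non-negative, and not identically zero. It is bounded and integrable by the classical estimate $\zeta_{\rm R}(3/4+\mathrm{i}\tau)=O(|\tau|^{1/4})$ as $|\tau|\to\infty$. This gives all the properties except the last.

Voronin's universality theorem, in its form for general compact sets \cite[Chapter 1]{steuding}, states the following. Let $S$ be a compact subset of the strip $1/2<\mathrm{Re}\,s<1$ with connected complement. Let $f$ be continuous and zero-free on $S$, and analytic in its interior. Then there are $\tau_\nu\to\infty$ such that $\zeta_{\rm R}(\cdot+\mathrm{i}\tau_\nu)\to f$ uniformly on $S$.

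Apply it to the segment $S=3/4+\mathrm{i}[-1,1]$ and to $f(3/4+\mathrm{i}s)=\sqrt{g'(s)}$. It gives $c^{-1}(1+\tau_\nu^2)\sigma_*'(s+\tau_\nu)\to g'(s)$ uniformly on $[-1,1]$. Integration yields \eqref{criterion}.

\medskip
\noindent\textbf{(ii)} For $g\in\mathcal{G}$ and $\nu\ge1$, the functions $\sigma$ for which the infimum in \eqref{criterion} is less than $1/\nu$ form an open set. We show that it is dense. Given $\sigma$ and $\eta\in(0,1)$, choose $s_0$ with $\sigma(s_0)=1-\eta$, and keep $\sigma$ on $(-\infty,s_0]$. On $[s_0,s_0+2]$, replace it by $1-\eta+\beta\,(g(s-s_0-1)-g(-1))$, with $\beta>0$ so small that this function is $1$-Lipschitz and less than $1$. Continue with slope one until the value $1$ is reached, and stay there. The new function is within $\eta$ of $\sigma$, and the infimum vanishes for it. Baire's theorem completes the proof. \quad$\blacksquare$

\subsection{Proof of Lemma \ref{lem:ridge}}

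For $0\le j\le k$, the homogeneous polynomial maps $\R^n\to\R^d$ of degree $j$ form a space of dimension $D_j=d\binom{j+n-1}{n-1}\le D$. By polarization, this space is spanned by the maps $\langle\bth,\cdot\rangle^j\be$. The determinant of $D_j$ such maps is therefore a nonzero polynomial in their parameters $(\bth,\be)$. There are finitely many choices of $j$ and of $D_j$ indices among $1,\ldots,R$. Since $(I_n\times\R^d)^R$ has nonempty interior, it contains a point at which none of the corresponding determinants vanishes. \quad$\blacksquare$

\subsection{Kolmogorov's coverings}
\label{app:cover}

The next two proofs use the coverings of \cite{kolmogorov}. Let $R\ge2$, $0<\omega\le1$, and $\Delta:=\omega/R$. For $q\in\{1,\ldots,R\}$, let $\mathcal{J}_q$ consist of the nonempty sets
\[
[-1,1]\cap[(iR+q+1)\Delta,\,(iR+q+R)\Delta],\qquad i\in\mathbb{Z}.
\]
A {\bfi $q$-cube} is a product of $m$ members of $\mathcal{J}_q$. The gaps $((iR+q)\Delta,(iR+q+1)\Delta)$ that belong to different values of $q$ are disjoint. Consequently,
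\begin{equation}
\label{cover}
\text{each $\bxi\in X$ lies in a $q$-cube for all but at most $m$ values of $q$.}
\end{equation}

For $J\in\mathcal{J}_q$, fix a point $s_J\in J$, and let $J^+$ be the closed $\Delta/3$-neighborhood of $J$ in $[-1,1]$. These neighborhoods are pairwise disjoint. Let $\tau_q:[-1,1]\to[-1,1]$ be the continuous map that equals $s_J$ on each $J^+$, is affine between consecutive ones, and is constant before the first and after the last. Then $|\tau_q(s)-s|\le\omega$ for all $s$.

We let $\tau_q$ act on $X$ coordinatewise. It is constant on the enlargement $Q^+:=J_1^+\times\cdots\times J_m^+$ of each $q$-cube $Q=J_1\times\cdots\times J_m$. Finally, let $\chi_q:X\to[0,1]$ be a continuous function that equals one on the $q$-cubes and vanishes outside their enlargements.

\subsection{Proof of Lemma \ref{lem:split}}

We may assume that $E$ is Euclidean. Let $\Pi_i$ be the orthogonal projection onto $E_i$. By hypothesis, there is $\gamma\in(0,1]$ such that $R^{-1}\sum_{i\in S}\Pi_i\ge\gamma\,\mathrm{Id}$ whenever $|S|\ge R-m$.

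Call a continuous map $f_i:X\to E_i$ \emph{thin} if its image is contained in a finite union of segments of $E_i$. Let $f_1,\ldots,f_R$ be thin, put $r:=f-\sum_if_i$, and suppose that $M:=\sup_X\|r\|>0$. With the notation of Appendix \ref{app:cover}, define
\[
\widetilde f_i(\bxi):=f_i(\tau_i(\bxi))+R^{-1}\chi_i(\bxi)\,\Pi_i\,r(\tau_i(\bxi)).
\]
On each enlarged $i$-cube $\tau_i$ is constant, so the values of $\widetilde f_i$ lie in one segment. Elsewhere they lie in $f_i(X)$. Thus $\widetilde f_i$ is thin. By the uniform continuity of $r$ and of the $f_i$,
\[
f(\bxi)-\sum_i\widetilde f_i(\bxi)=\Bigl(\mathrm{Id}-R^{-1}\sum_i\chi_i(\bxi)\Pi_i\Bigr)r(\bxi)+o(1)
\]
uniformly as $\omega\to0$. The operator in parentheses is symmetric, and by \eqref{cover} its spectrum lies in $[0,1-\gamma]$. For small $\omega$, the new residual is thus at most $(1-\gamma/2)M$. Starting from $f_i=0$, finitely many such steps give thin maps with $\sup_X\|f-\sum_if_i\|<\eta$.

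Let $Y_i\subset E_i$ be a finite union of segments that contains $f_i(X)$. The difference set $Y_i-Y_i$ lies in a finite union of linear subspaces of dimension at most three. A generic linear map $\pi_i:E_i\to\R^3$ is injective on each of them, and hence on $Y_i$. As $Y_i$ is compact, the inverse $\pi_i(Y_i)\to Y_i$ is continuous. Tietze's theorem extends it to a continuous $F_i:\R^3\to E_i$. With $a_i:=\pi_i\circ f_i$, we have $F_i\circ a_i=f_i$. \quad$\blacksquare$

\subsection{Proof of Lemma \ref{lem:kst}}

Kashin's theorem \cite{kashin} provides an absolute constant $c>0$ such that, for each $D\ge1$, the space $\R^{2D}$ has a $D$-dimensional subspace on which $\|\by\|_1\ge c\sqrt{2D}\,\|\by\|$. By adding zero components to $a$ and projecting at the end, we may replace $D$ by $\max\{D,\lceil8m/c^2\rceil\}$. Put $R:=2D$, and write the subspace as $\{(\langle\bb_q,\bv\rangle)_{q\le R}\mid\bv\in\R^D\}$. The $\bb_q$ span $\R^D$. For $|S|\le m$, the Cauchy--Schwarz inequality gives
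\[
\sum_{q\in S}|\langle\bb_q,\bv\rangle|\le\frac{\sqrt m}{c\sqrt R}\sum_{q=1}^R|\langle\bb_q,\bv\rangle|\le\frac14\sum_{q=1}^R|\langle\bb_q,\bv\rangle|.
\]
Consider the norm $|\bu|_*:=\min\{\max_q|t_q|\mid\bu=\sum_qt_q\bb_q\}$ on $\R^D$. Its dual norm is $\sum_q|\langle\bb_q,\cdot\rangle|$. By duality,
\begin{equation}
\label{nsp}
\Bigl|\sum_{q\in S}t_q\bb_q\Bigr|_*\le\frac14\max_{q}|t_q|\qquad\text{whenever }|S|\le m.
\end{equation}

Suppose that we have continuous functions $\varphi_q$ on $[-1,1]$ and continuous compactly supported functions $G_q$ on $\R$. Put $r:=a-\sum_q(G_q\circ\psi_q)\bb_q$, and suppose that $M:=\sup_X|r|_*>0$. It suffices to produce new functions of the same kind whose residual is at most $2M/3$. We can then iterate from $\varphi_q=G_q=0$, and extend the final $\varphi_q$ continuously to $\R$.

Represent $r$ at the points of a fine net with coefficients in $[-M,M]$, and glue these coefficients with a partition of unity. This gives continuous $t_q:X\to[-M,M]$ with $|r-\sum_qt_q\bb_q|_*\le M/12$.

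Now use Appendix \ref{app:cover}. Change $\varphi_q\circ\tau_q$ by at most $\omega$ to obtain a continuous $\widetilde\varphi_q$ that is constant on each $J\in\mathcal{J}_q$, with distinct rational values on distinct intervals. The corresponding $\widetilde\psi_q$ is constant on each $q$-cube. It takes distinct values on distinct $q$-cubes, because $1,\lambda,\ldots,\lambda^{m-1}$ are linearly independent over $\mathbb{Q}$. Hence there is a continuous compactly supported $\gamma_q:\R\to[-M,M]$ such that $\gamma_q\circ\widetilde\psi_q=t_q\circ\tau_q$ on all $q$-cubes.

With $\widetilde G_q:=G_q+\gamma_q$, the new residual is
\[
\Bigl(r-\sum_qt_q\bb_q\Bigr)+\sum_q\bigl(G_q\circ\psi_q-G_q\circ\widetilde\psi_q\bigr)\bb_q+\sum_q\bigl(t_q-\gamma_q\circ\widetilde\psi_q\bigr)\bb_q.
\]
As $\omega\to0$, we have $\widetilde\psi_q\to\psi_q$ uniformly, so the middle sum tends uniformly to zero. In the last sum, evaluated at $\bxi$, the terms for which $\bxi$ lies in a $q$-cube also tend uniformly to zero. By \eqref{cover}, at most $m$ terms remain. Their coefficients are bounded by $2M$, so by \eqref{nsp} they contribute at most $M/2$. The new residual is at most $M/12+M/2+o(1)$, which is less than $2M/3$ for small $\omega$. \quad$\blacksquare$

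\subsection{Proof of Lemma \ref{lem:late}}

Let $\nu\ge1$, $\Delta:=2M/\nu$, and $y_i:=-M+i\Delta$ for $i=0,\ldots,\nu$. Choose continuous functions $\chi_i\ge0$, supported in $J_i:=[y_i-2\Delta/3,\,y_i+2\Delta/3]$, whose sum is one on $[-M,M]$. For $r\in\{0,1\}$, let $\overline\chi_r$ be the sum of the $\chi_i$ with $i\equiv r\pmod2$. Intervals $J_i$ with indices of the same parity are disjoint. We can therefore choose continuous functions $L_{p,r}$ such that
\[
L_{p,r}=3(\nu+1)^{p-1}\,i\quad\text{on }J_i\quad\text{whenever }i\equiv r\pmod 2.
\]
The numbers $L(\mathbf{i}):=3\sum_p(\nu+1)^{p-1}i_p$, for $\mathbf{i}\in\{0,\ldots,\nu\}^\ell$, are distinct multiples of three. Hence there is a continuous compactly supported $g:\R\to\R$ such that $g(L(\mathbf{i})+s)=h(y_{i_1},\ldots,y_{i_\ell},s)$ for all $\mathbf{i}$ and $|s|\le1$. Expanding the products gives
\begin{equation}
\label{pou}
\sum_{r\in\{0,1\}^\ell}\Bigl(\prod_p\overline\chi_{r_p}(v_p)\Bigr)g\Bigl(s+\sum_pL_{p,r_p}(v_p)\Bigr)=\sum_{\mathbf{i}}\Bigl(\prod_p\chi_{i_p}(v_p)\Bigr)h(y_{i_1},\ldots,y_{i_\ell},s).
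\end{equation}
The right-hand side tends uniformly to $h(\bv,s)$ as $\nu\to\infty$.

Fix $\nu$. We obtain the products on the left from finite differences. Let $g_\ell$ be an $\ell$-fold primitive of $g$. For $u\in\R$, $\mathbf{t}\in[0,1]^\ell$, and $\delta>0$, the fundamental theorem of calculus, applied $\ell$ times, gives
\[
\delta^{-\ell}\sum_{S}(-1)^{\ell-|S|}g_\ell\Bigl(u+\delta\sum_{p\in S}t_p\Bigr)=\Bigl(\prod_pt_p\Bigr)\int_{[0,1]^\ell}g\Bigl(u+\delta\sum_p\tau_pt_p\Bigr)\,d\tau.
\]
Since $g$ is uniformly continuous, this tends to $(\prod_pt_p)\,g(u)$ as $\delta\to0$, uniformly in $u$ and $\mathbf{t}$. Thus \eqref{late}, with $G:=\delta^{-\ell}g_\ell$ and $\rho_r:=\delta\,\overline\chi_r$, tends uniformly to the left-hand side of \eqref{pou}. \quad$\blacksquare$

\end{document}
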